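# Exact worst-case stability conditions on MPC weighting profiles when the stage cost is a local control-Lyapunov function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines which positive weighting profiles $(w_1,\dots,w_N)$ make Model Predictive Control (MPC) without terminal constraint stabilizing, in the setting used by Alamir for $w_i=(i/N)^m$. The stage cost depends on the state only and is a control-Lyapunov function on its $\bar\rho$-level set. The initial states can be steered to the origin in $T\le N$ steps with stage costs at most $\kappa\bar\rho$. The main result is that a profile is stabilizing for all such plants if and only if the ratios $w_i/(w_i+\dots+w_N)$ are nondecreasing and the first $T-1$ stages carry at most a fraction $1/\kappa$ of the total weight. Restricting to linear plants with convex input constraints and quadratic cost cannot raise this fraction above $4/\kappa$, and the constant $4$ is optimal. On one fixed planar linear plant, stabilizing all $N$-step null-controllable states with horizon $N$ requires weights whose range is exponential in $N$.

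## 1 Introduction

Classical stability proofs for nonlinear MPC constrain the last predicted state, either to the origin [9] or to a controlled-invariant set [12]. This constraint can be dropped when the horizon is long enough [5,6]. For constant weights, possibly with a terminal penalty, tight worst-case estimates are known when a controllability bound holds on the whole state space [7,8,10].

When the decrease property is only local, the issue is the size of the region of attraction. Limon et al. [11] showed that this region contains a sublevel set of the optimal cost, which grows with the terminal weight. Perez et al. [13] recently extended the argument to a weighted tail satisfying a relaxed dynamic programming inequality. Both results are sufficient conditions. Exact conditions appear in [3], but they concern the descent of the cost for a given plant with unweighted stages.

Alamir [2] proposed to weight stage $i$ by $(i/N)^m$. He proved that, if the stage cost is a local control-Lyapunov function with a linear decrease rate, then a horizon over which the origin is reachable becomes stabilizing for large $m$. This leaves open whether the weights must increase, whether the decrease rate matters, and how steep the profile has to be.

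The present note answers these questions in the worst case over the plants that satisfy the reachability and local decrease assumptions. The quantity that must be monotone is the *hazard rate* $w_i/(w_i+\dots+w_N)$ of the profile. If it decreases at a single index, even local stability fails for some plant. If it is nondecreasing, one explicit inequality is necessary and sufficient, and the decrease rate does not enter it. Linear examples then show that steep weights are also needed when the optimization problem is a convex quadratic program.

Several ingredients are borrowed. Candidate profiles that follow the optimal trajectory and then switch to a local control are used in [6,7]. Worst-case plants built from a few prescribed trajectories go back to [7], and the use of a sublevel set follows [11]. Monotone hazard rates are classical in reliability theory [4]. The first counterexample is a form of the procrastination that economists associate with non-exponential discounting [1]. The step that appears to be new is the averaging identity (7), together with the matching lower bounds.

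Section 2 defines the controller and Section 3 lists the assumptions. Section 4 proves the exact condition and then treats linear plants. Only input constraints are considered, and Remark 8 lists the questions that remain open.

## 2 Problem statement

Consider the system
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb U, \tag{1}$$
where $f$ is continuous, $f(0,0)=0$, and $\mathbb U\subset\mathbb R^{n_u}$ is compact with $0\in\mathbb U$. The stage cost $\ell:\mathbb R^n\to\mathbb R$ is continuous, positive definite and radially unbounded. The last property is not stated in [2]. It ensures that $\ell(x)\to0$ implies $x\to0$.

For a control profile $\mathbf u=(u_0,\dots,u_{N-1})\in\mathbb U^N$, let $\mathbf x_i^{\mathbf u}(x)$ be the state reached from $x$ after $i$ steps. A *weighting profile* is a vector $w=(w_1,\dots,w_N)$ of positive numbers. It defines
$$J(\mathbf u|x):=\sum_{i=1}^N w_i\,\ell(\mathbf x_i^{\mathbf u}(x)),\qquad J^*(x):=\min_{\mathbf u\in\mathbb U^N}J(\mathbf u|x). \tag{2}$$
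Since $\mathbb U$ is compact, the minimum is attained and $J^*$ is continuous. The closed loop is
$$x_{k+1}=f(x_k,u_0^*), \tag{3}$$
where $\mathbf u^*$ is any minimizer of $J(\cdot|x_k)$.

The profile $w$ *stabilizes* a set $\mathbb X$ if, however the minimizers are selected, the origin is Lyapunov stable for (3) and every trajectory starting in $\mathbb X$ converges to it. In all the counterexamples below, the failure occurs for every selection.

### 2.1 Notation

Write $B_\ell(\rho):=\{x:\ell(x)\le\rho\}$ and $|\cdot|$ for the Euclidean norm. The tail sums, total weight and hazard rates of $w$ are
$$S_i:=w_i+\dots+w_N,\qquad W:=S_1,\qquad h_i:=w_i/S_i .$$
Thus $h_N=1$. By convention $w_0=h_0=0$. The *range* of $w$ is $\max_iw_i/\min_iw_i$. The *power profile* is $w_i=(i/N)^m$ with real $m\ge0$, and $c:=(N-1)/N$.

## 3 Statement of the assumptions

Fix an integer $T$ with $2\le T\le N$ and reals $\kappa\ge1$ and $\bar\rho>0$. The first assumption is a reachability condition in which the size of the transient is recorded.

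**Assumption 1.** For every $x$ in a compact set $\mathbb X_T$, there is $\mathbf u\in\mathbb U^N$ such that $\mathbf x_T^{\mathbf u}(x)=0$ and $\ell(\mathbf x_i^{\mathbf u}(x))\le\kappa\bar\rho$ for $1\le i<T$.

The second makes $\ell$ a local control-Lyapunov function.

**Assumption 2.** For every nonzero $x\in B_\ell(\bar\rho)$, there is $u\in\mathbb U$ such that $\ell(f(x,u))<\ell(x)$.

In [2] one has $T=N$, and the decrease is required to have a rate $\gamma>0$:
$$\ell(f(x,u))\le(1-\gamma)\,\ell(x). \tag{4}$$
The proof given there applies to the power profile when
$$\eta\,c^m\le\bar\rho\qquad\text{and}\qquad c^m\le\gamma/2, \tag{5}$$
where $\eta$ bounds $\sum_{i=1}^{N-1}\ell(\mathbf x_i^{\mathbf u}(x))$ over $\mathbb X_N\times\mathbb U^N$. In that setting Assumption 1 always holds with $\kappa=\max\{1,\eta/\bar\rho\}$. None of the positive results below uses (4), whereas every counterexample satisfies it.

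Call $w$ *$(T,\kappa)$-stabilizing* if it stabilizes $\mathbb X_T$ for every plant, of any dimension, that satisfies Assumptions 1 and 2. This property will be expressed through the condition
$$h_1\le h_2\le\dots\le h_N \tag{H}$$
and the share of the weight placed before the arrival time,
$$\mu:=(w_1+\dots+w_{T-1})/W .$$

Every nondecreasing profile satisfies (H). So does every geometric profile $w_i=\lambda^i$, including $\lambda<1$, because $1/h_i=1+\lambda+\dots+\lambda^{N-i}$. The profile $(2,1,1,1)$ does not.

Dividing $\ell$ by $\bar\rho$ does not change the controller, so **$\bar\rho=1$ from now on**.

## 4 Main results

### 4.1 The exact condition

**Lemma 1.** *Let $w$ be a profile of length $N\ge1$ satisfying (H). Given $\ell_1,\dots,\ell_N\ge0$, put $J:=\sum_iw_i\ell_i$ and*
$$C_j:=\sum_{i=2}^{j}w_{i-1}\ell_i+S_j\ell_j,\qquad j=1,\dots,N. \tag{6}$$
*If $j$ is the smallest index minimizing $C_j$, then $W\ell_j\le C_j\le J$. Moreover, $C_j=J$ is possible only if $j=1$.*

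PROOF. The key is the identity
$$\sum_{r=1}^N(h_r-h_{r-1})\,C_r=J. \tag{7}$$
Since $h_N=1$, the coefficient of $\ell_i$ on the left is
$$(h_i-h_{i-1})S_i+w_{i-1}(1-h_{i-1}).$$
As $w_{i-1}(1-h_{i-1})=h_{i-1}S_i$, this coefficient equals $h_iS_i=w_i$, which proves (7).

Under (H), the numbers $h_r-h_{r-1}$ are nonnegative and sum to one, and the first is positive. Hence $C_j\le J$, and equality forces $C_1=J$, so that $j=1$.

For $r<j$, the choice of $j$ gives
$$0>C_j-C_r=\sum_{i=r+1}^{j}w_{i-1}(\ell_i-\ell_r)+S_j(\ell_j-\ell_r).$$
So no $\ell_r$ with $r<j$ is the smallest of $\ell_1,\dots,\ell_j$, and the smallest is $\ell_j$. The coefficients in (6) sum to $W$, whence $C_j\ge W\ell_j$. $\square$

**Proposition 2.** *Under Assumption 2 and (H), the set $\Omega:=\{x:J^*(x)\le W\}$ contains $B_\ell(1)$, is invariant for (3), and is stabilized by $w$.*

PROOF. From any point of $B_\ell(1)$, Assumption 2 and $f(0,0)=0$ provide a sequence of controls along which $\ell$ never increases. If the point is nonzero, $\ell$ strictly decreases at the first step. Call these *local controls*. They give
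$$J^*(x)\le W\ell(x)\qquad\text{for }x\in B_\ell(1), \tag{8}$$
so $B_\ell(1)\subset\Omega$.

Let $x\in\Omega$ and let $\mathbf u^*$ be optimal at $x$. Put $\ell_i:=\ell(\mathbf x_i^{\mathbf u^*}(x))$ and $x^+:=f(x,u_0^*)$. For any $j$ with $\ell_j\le1$, consider the candidate at $x^+$ made of $u_1^*,\dots,u_{j-1}^*$ followed by $N-j+1$ local controls. Its first $j-1$ stage costs are $\ell_2,\dots,\ell_j$, and the others are at most $\ell_j$. Therefore
$$J^*(x^+)\le C_j,\quad\text{with strict inequality if }\ell_j>0. \tag{9}$$

The index of Lemma 1 satisfies $\ell_j\le J^*(x)/W\le1$. Thus $J^*(x^+)\le C_j\le J^*(x)$, and $\Omega$ is invariant. If $C_j=J^*(x)>0$, then $j=1$ and $W\ell_1=C_1>0$, so (9) is strict. In all cases,
$$0<J^*(x)\le W\quad\Longrightarrow\quad J^*(x^+)<J^*(x). \tag{10}$$

Along a closed-loop trajectory starting in $\Omega$,
$$w_1\ell(x_{k+1})\le J^*(x_k)\le J^*(x_0). \tag{11}$$
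Together with (8), this proves Lyapunov stability. It also shows that the trajectory is bounded.

Let $J_\infty:=\lim_kJ^*(x_k)$, and let $(\bar x,\bar{\mathbf u})$ be a limit point of the pairs formed by $x_k$ and the selected minimizer. By continuity, $\bar{\mathbf u}$ is optimal at $\bar x$ and
$$J^*(\bar x)=J^*(f(\bar x,\bar u_0))=J_\infty .$$
Then (10) forces $J_\infty=0$, and (11) gives $x_k\to0$. $\square$

For $w=(1,\dots,1,\lambda)$, under (4) with $\lambda\gamma\ge1$, the set $\Omega$ is essentially the region found in [11]. The next result shows that, in the worst case, neither (H) nor the level $W$ can be improved.

**Proposition 3.** *A profile $w$ is $(T,\kappa)$-stabilizing if and only if it satisfies (H) and*
$$\kappa\mu\le1. \tag{12}$$
*Necessity already holds for planar plants with $\ell(x)=|x|^2$ and finite $\mathbb U$:*

*(a) If (H) fails, there is such a plant, satisfying Assumption 1 on a neighborhood of the origin and (4) globally for some $\gamma>0$, for which the origin is unstable.*

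*(b) If (12) fails, there is such a plant, satisfying Assumption 1 and (4) with $\gamma=1$, for which a trajectory starting in $\mathbb X_T$ does not converge to the origin.*

PROOF. *Sufficiency.* For $x\in\mathbb X_T$, take the controls of Assumption 1 and apply $u=0$ once the origin is reached. This gives $J^*(x)\le\kappa\mu W\le W$, so Proposition 2 applies.

*Proof of (a).* Let $h_{r-1}>h_r$, where necessarily $2\le r\le N-1$. Choose $K$ with $1/h_{r-1}<K<1/h_r$, that is,
$$W-S_r+w_rK\;<\;W\;<\;W-S_{r-1}+w_{r-1}K. \tag{13}$$
Then choose $\sigma\in(0,1)$ so close to one that
$$\sigma^{-2}(W-S_r+w_rK)<\sigma^{2N}W, \tag{14}$$
and put $M:=(W/\min_iw_i)^{1/2}$.

Take distinct unit vectors $e_1,\dots,e_r,d,d'$ in $\mathbb R^2$. Let $\mathbb U=\{0,1,2,3\}$ and
$$f(x,u):=|x|\,g_u(x/|x|),\qquad f(0,u):=0,$$
where the $g_u$ are smooth maps from the unit circle to $\mathbb R^2$ such that:

- $g_0\equiv\sigma d$ and $g_1\equiv Md'$;
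- $g_2(e_i)=e_{i+1}$ for $i\le r-2$, $\;g_2(e_{r-1})=\sqrt K\,e_r$, $\;g_2(e_r)=g_2(d')=0$, and $g_2(d)=\sigma d$;
- $g_3(e_1)=e_1/\sigma$, and $g_3=\sigma d$ at $e_2,\dots,e_r,d,d'$.

Input $0$ gives (4) everywhere with $\gamma=1-\sigma^2$. The inputs $1,2$ send any $x$ to $M|x|d'$ and then to $0$. Hence Assumption 1 holds with $\mathbb X_T=\{|x|\le1/M\}$.

Consider a profile applied from $e_1$ with $u_0\ne3$. Until it uses input $1$ or reaches $\sqrt Ke_r$, its trajectory runs through $e_2,e_3,\dots$ and possibly falls onto the ray of $d$, where it stays. During this time $\ell\ge\sigma^{2N}$. There are three cases.

- If neither event occurs, the cost is at least $\sigma^{2N}W$.
- If input $1$ comes first, the next stage alone costs at least $\sigma^{2N}M^2\min_iw_i=\sigma^{2N}W$.
- If $\sqrt Ke_r$ is reached first, this happens at step $r-1$, and the cost exceeds $W$ by (13).

On the other hand, the cost of $(3,2,2,\dots,2)$ is the left side of (14). Every minimizer at $e_1$ therefore starts with input $3$: the controller plans to advance after one step of waiting, and keeps waiting. By homogeneity, $x_k=\sigma^{-k}x_0$ whenever $x_0$ is a positive multiple of $e_1$.

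*Proof of (b).* Since $\kappa\mu>1$, one can choose distinct points $p_0,\dots,p_{T-1},z\in\mathbb R^2$ with
$$|p_i|^2=\kappa,\qquad 1<|z|^2<\kappa\mu .$$
They all lie outside the closed unit disc. Put $p_T:=0$ and $\mathbb U=\{0,1\}$. Using bump functions, choose smooth maps $f(\cdot,u)$ that vanish on this disc and satisfy
$$f(p_0,0)=p_1,\quad f(p_0,1)=z,\quad f(z,u)=z,\quad f(p_i,u)=p_{i+1}\ \ (1\le i<T).$$
Then (4) holds with $\gamma=1$, and Assumption 1 holds with $\mathbb X_T=B_\ell(1)\cup\{p_0\}$.

Only two trajectories start from $p_0$. The one that reaches the origin costs $\kappa\mu W$, and the other costs $|z|^2W$, which is less. The closed loop goes to $z$ and stays there. $\square$

**Remark 4 (Convex input sets).** In both examples, $\mathbb U$ can be replaced by its convex hull at the price of a third state. Extend $f$ so that it is constant in $u$ within distance $1/4$ of each integer and affine in between. Add the state $v^+=L|x|\operatorname{dist}(u,\mathbb Z)$, where $L^2\min_iw_i>16W$, and take $\ell=|x|^2+v^2$.

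Along a profile applied from one of the states considered above, look at the first noninteger input used at some $x\ne0$. If it is within $1/4$ of an integer, rounding it lowers the cost. Otherwise the next stage costs more than $W|x|^2$, while switching to $u=0$ would cost at most $W|x|^2$ for all remaining stages. Such a profile is therefore not optimal, and the closed-loop motion of $x$ is unchanged.

**Corollary 5.** *(a) The power profile is $(T,\kappa)$-stabilizing if and only if*
$$\kappa\sum_{i=1}^{T-1}i^m\le\sum_{i=1}^{N}i^m .$$
*For $T=N$, the condition $\kappa c^m\le1$ is sufficient and the condition $(\kappa-1)c^m\le1$ is necessary.*

*(b) The smallest range of a $(T,\kappa)$-stabilizing profile is*
$$D:=\max\Big\{1,\ \frac{(\kappa-1)(T-1)}{N-T+1}\Big\}.$$

PROOF. (a) The power profile satisfies (H), so only (12) remains. For $T=N$ it reads $(\kappa-1)\Sigma\le1$, with $\Sigma:=\sum_{j=1}^{N-1}(1-j/N)^m\ge c^m$. This gives the necessary condition. Sufficiency is trivial for $\kappa=1$. If $\kappa>1$ and $\kappa c^m\le1$, then $1-j/N\le c^j$ gives $\Sigma\le c^m/(1-c^m)\le1/(\kappa-1)$.

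(b) Inequality (12) reads $(\kappa-1)\sum_{i<T}w_i\le\sum_{i\ge T}w_i$, so the range is at least $D$. The nondecreasing profile equal to $1$ for $i<T$ and to $D$ for $i\ge T$ attains this value. $\square$

Thus the second condition in (5) is superfluous. The first, written with $\kappa$ in place of $\eta/\bar\rho$, is sharp up to replacing $\kappa$ by $\kappa-1$.

The power law is, however, an expensive way to satisfy (12). For $T=N$ and $\kappa\ge2$ it needs $m\ge(N-1)\ln(\kappa-1)$, hence a range of at least $(\kappa-1)^{(N-1)\ln N}$. The optimal range is $(\kappa-1)(N-1)$.

### 4.2 Linear plants

Call a plant *linear-quadratic* if $f(x,u)=Ax+Bu$, the set $\mathbb U$ is convex, and $\ell(x)=x^\top Qx$ with $Q\succ0$. On this class, (12) can be relaxed by a factor of four at most.

**Proposition 6.** *(a) If $\kappa\mu>4$, there is a linear-quadratic plant of dimension $N+T$, with $Q=I$ and $\mathbb U=[-1,1]^2$, that satisfies Assumption 1 and (4) for some $\gamma>0$ and has an unbounded closed-loop trajectory starting in $\mathbb X_T$.*

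*(b) Conversely, $w$ stabilizes $\mathbb X_T$ for every linear-quadratic plant satisfying Assumptions 1 and 2 in each of the following cases:*

1. *(H) holds and $(1+4\beta)\,\kappa\mu\le4(1-\mu)$, where $\beta:=\max_{2\le i\le T}w_{i-1}/w_i$;*
2. *$w$ is constant and $\kappa\mu\le4(1-\mu)$.*

PROOF. (a) Take the state $(z_0,\dots,z_N,y_1,\dots,y_{T-1})$, the input $(s,v)$, and the dynamics
$$\begin{aligned}
&z_0^+=a(z_N-v), && z_1^+=\sigma z_0-Ks, && z_{i+1}^+=\sigma z_i\quad(1\le i<N),\\
& && y_1^+=\sqrt\kappa\,s, && y_{i+1}^+=\sigma y_i\quad(1\le i<T-1).
\end{aligned}$$
Here $\sigma\in(0,1)$ and
$$P:=\sum_{i=1}^Nw_i\sigma^{2(i-1)},\qquad P':=\sum_{i=1}^{T-1}w_i\sigma^{2(i-1)},\qquad K:=\sqrt{\kappa P'/P}.$$
As $\sigma\to1$, one has $K^2\to\kappa\mu>4$. Fix $\sigma$ such that $\zeta:=\sigma^{N-1}K/2>1$, and then $a$ such that $\sigma^Na(\zeta-1)\ge4\zeta$.

On the unit ball, the input $(0,z_N)$ gives $|x^+|\le\sigma|x|$, so (4) holds. Let $\xi$ be the state whose only nonzero entry is $z_0=K/\sigma$. Under the input $(1,0)$ followed by zeros, the only nonzero entry at step $1\le i<T$ is $y_i=\sigma^{i-1}\sqrt\kappa$, and the state vanishes at step $T$. So Assumption 1 holds with $\mathbb X_T=\{\xi\}$.

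Now apply from $\xi$ any profile whose first input is $(s,v)$. At step $i$, the entry $z_i$ equals $\sigma^{i-1}K(1-s)$ and, if $i<T$, the entry $y_i$ equals $\sigma^{i-1}\sqrt\kappa s$. All other entries vanish over the horizon when $v$ and the later inputs are zero. The optimal $s$ therefore minimizes
$$PK^2(1-s)^2+\kappa P's^2=\kappa P'\big[(1-s)^2+s^2\big],$$
so $s=1/2$. Writing $z_N(k)$ for the closed-loop value of $z_N$ at time $k$, this gives $z_N(N)=\zeta$.

Whatever the later inputs, $z_N(k)\ge\zeta$ implies
$$z_N(k+N+1)\ \ge\ \sigma^Na\,(z_N(k)-1)-2\zeta\ \ge\ 4z_N(k)-2\zeta\ \ge\ 2z_N(k).$$
The trajectory is unbounded.

(b) Let $x\in\mathbb X_T$ and let $x_i^*$ be an optimal trajectory, with $\ell_i:=\ell(x_i^*)$. Let $\bar x_i$ be the trajectory of Assumption 1, held at zero for $i\ge T$. Write $\langle p,q\rangle:=p^\top Qq$.

Convex combinations of the two trajectories are admissible, so optimality gives $\sum_iw_i\langle x_i^*,\bar x_i-x_i^*\rangle\ge0$. Since $\langle p,q-p\rangle\le\ell(q)/4$,
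$$E:=\sum_{i=T}^Nw_i\ell_i\ \le\ \sum_{i=1}^{T-1}w_i\langle x_i^*,\bar x_i-x_i^*\rangle\ \le\ \frac{\kappa\mu W}{4}. \tag{15}$$

*Case 1.* By (15) and $J^*(x)\le\kappa\mu W$, the hypothesis gives
$$E+\beta J^*(x)\le(1-\mu)W=S_T .$$
The shorter profile $(w_T,\dots,w_N)$ has hazard rates $h_T,\dots,h_N$. Applying Lemma 1 to it yields $j\ge T$ with
$$S_T\ell_j\le\sum_{i=T+1}^jw_{i-1}\ell_i+S_j\ell_j\le E .$$
Hence $\ell_j\le1$, and the candidate used for (9) gives
$$J^*(x^+)\le C_j\le\sum_{i=2}^Tw_{i-1}\ell_i+E\le\beta J^*(x)+E\le W .$$
The closed loop enters $\Omega$ in one step, and Proposition 2 applies.

*Case 2.* Take $w_i=1$. By (15), $E\le S_T$, so $\ell_j\le1$ for some $j$. The last such index is $N$, since otherwise local controls from that index on would lower the cost. Put
$$\theta:=\max_{p\in B_\ell(1)}\ \min_{u\in\mathbb U}\ \ell(f(p,u)),$$
which is less than one by compactness. Appending the best control to the shifted profile gives
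$$J^*(x^+)\le J^*(x)-\ell(x^+)+\theta. \tag{16}$$
By the definition of $J^*(x)$, the first $N-1$ stages of any trajectory from $x^+$ cost at least $J^*(x)-\ell(x^+)$. So every optimal trajectory from $x^+$ ends in $B_\ell(\theta)$, and by induction (16) holds at all times. Since $J^*\ge0$ and $\theta<1$, the closed loop must enter $B_\ell(1)\subset\Omega$. $\square$

For the power profile with $T$ and $N$ fixed, $\beta$ and $\mu$ tend to zero as $m\to\infty$. For constant weights, $\mu\to0$ as $N/T\to\infty$. The constant $4$ is therefore asymptotically exact in both regimes.

The plants used so far depend on $w$. The last result concerns a single plant, for all horizons and all profiles.

**Proposition 7.** *Consider the plant*
$$z^+=3z+3u,\qquad y^+=\frac{y}{81}+\frac u2,\qquad |u|\le1,\qquad \ell=z^2+y^2, \tag{17}$$
*which satisfies (4) on $B_\ell(1)$ with $\gamma=1/2$. For $N\ge2$, let $\mathbb X_N$ be the set of all states that can be steered to the origin in $N$ steps.*

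*(a) Every profile of length $N$ that stabilizes $\mathbb X_N$ has range at least $9^{N-5}$. If it is a power profile, then $m\ge N/2-5$.*

*(b) The profile $w_i=e^{10i}$ and every power profile with $m\ge10N$ stabilize $\mathbb X_N$.*

PROOF. Put $b:=1/81$. On the unit disc, $u=-z$ gives $\ell(x^+)=(by-z/2)^2\le\ell(x)/2$.

(a) Let $y_0:=\frac12(1-b/3)\,b^{-N}$, so that $y_0\ge2b^{1-N}$. The profile $(0,\dots,0,\frac13,-1)$ steers $(0,y_0)$ to the origin, so this state belongs to $\mathbb X_N$. Every admissible trajectory $(z_i,y_i)$ from it satisfies $|z_i|\le\frac32\,3^i$ and $y_i\ge b^iy_0-1$. Hence, everywhere on $\mathbb U^N$,
$$\frac12\frac{\partial J}{\partial u_0}=\sum_{i=1}^Nw_i\Big(3^iz_i+\tfrac12b^{i-1}y_i\Big)\ \ge\ \sum_{i=1}^Nw_i\big(9^{2N-4i}-2\cdot9^i\big).$$

If the right side is positive, every minimizer has $u_0=-1$. The closed loop then reaches $z=-3$, after which $|z|$ at least doubles at each step. For a stabilizing profile the right side is thus nonpositive. Since $2\sum_{i\le N}9^i\le9^{N+1}$, this implies
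$$w_i\le9^{4i+1-N}\max_jw_j\qquad(1\le i\le N).$$
Taking $i=1$ bounds the range. For the power profile, taking $i=\lceil N/8\rceil$ gives $9^{-m}\le w_i\le9^{5-N/2}$.

(b) Solve (17) backwards from the origin. Along any trajectory that vanishes at step $N$, for $j\ge1$,
$$|z_{N-j}|\le\tfrac32,\qquad|y_{N-j}|\le\tfrac12(81+\dots+81^j),$$
so the stage cost at step $N-j$ is at most $81^{2j}$.

Both profiles are increasing and satisfy $w_{N-j}\le e^{-10j}w_N$. As $81^2e^{-10}<1/2$, it follows that $J^*\le w_N\sum_{j\ge1}2^{-j}\le W$ on $\mathbb X_N$. Proposition 2 concludes the proof. $\square$

On this plant the least stabilizing exponent is of exact order $N$. Condition (5) asks for an exponent of order $N^2$, because $\eta$ grows exponentially with $N$.

**Remark 8 (What is left open).** The plant in Proposition 3(a) has a small rate $\gamma$ that depends on $w$. If $\gamma\in(0,1]$ is prescribed, (12) remains necessary for all profiles and sufficient under (H), but the profiles that violate (H) are not classified here. For linear-quadratic plants, (H) is not claimed to be necessary. Under (H), the largest admissible value of $\kappa\mu$ on that class lies in $[1,4]$, and it is determined only asymptotically, in the two regimes above.

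## 5 Conclusion

When the stage cost is a local control-Lyapunov function and the origin is reachable in $T$ steps with cost ratio $\kappa$, the weighting profiles that stabilize every plant are exactly those with a nondecreasing hazard rate and with at most a fraction $1/\kappa$ of their weight before stage $T$. This removes the rate condition from the theorem of [2], extends it beyond increasing weights, and gives its best possible worst-case exponent. Restricting to linear-quadratic plants relaxes the fraction by a factor of four at most, and one planar linear plant already needs weights of exponential range at the reachability horizon.
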